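# Oracle-Rate Recovery of Forest-Sparse Data from Separately Measured Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ channels of length $N$ that are supported on one rooted subtree of $k$ wavelet coefficients. Each channel is measured by its own Gaussian matrix with $M$ rows. An oracle that knows the support needs $M=k$. We prove that $M=k+\lceil ke^{-\Theta(T)}\rceil$ is necessary and sufficient to recover 99% of the channels with the oracle's order of error. More generally, for every $k<M\le 2k$, a polynomial-time decoder loses only $\mathcal O(\ln\frac{ek}{M-k})$ channels, and no decoder of comparable accuracy does better in order. This count depends on neither $N$ nor $T$. The coefficients and the channel energies are arbitrary, and the error in each channel is controlled by the noise in that channel alone. Without noise, data with a common support are recovered exactly in every channel, down to $M=k+1$. We obtain the corresponding law for joint sparsity and extend the guarantee to compressible data.

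## I. Introduction

A decoder that is told where the $k$ non-zero coefficients of a signal lie needs only $k$ measurements. We call the difference $M-k$ the *surplus*. Structured sparsity is meant to reduce it. This paper determines the reduction when several channels share a tree-shaped support but cannot be mixed at the sensor.

### A. Standard Sparsity and Algorithms

For $k\ll N$, $\ell_1$ minimization recovers a fixed $k$-sparse vector from about $2k\ln(N/k)$ Gaussian measurements [2]. Orthogonal matching pursuit [3] and its stagewise version [4] are greedy alternatives. Without noise, exhaustive search needs only $k+1$ measurements [5], but it is neither efficient nor stable.

### B. Joint Sparsity and Algorithms

Baron *et al.* [5] studied channels with a common support and independent measurement matrices. For random coefficients, their greedy decoders approach the oracle rate as $T\to\infty$. Guarantees for finite $T$ are known for the group lasso [6], [7] and for simultaneous pursuit [8], [9]. Support recovery has been studied for Gaussian coefficients [10], by exhaustive search [11], and for deterministic coefficients with a bound proportional to $(x_{\max}/x_{\min})^4$ [12].

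For dense matrices, Donoho, Johnstone and Montanari [13] found that the group lasso does not approach the oracle rate as the block length $T$ grows. Message passing with James–Stein shrinkage does, and their bound on its surplus is of order $N/T$.

### C. Tree Sparsity and Algorithms

If the support of one channel is a rooted subtree, $\mathcal O(k)$ measurements suffice for efficient and stable recovery [14], [15]. Explicit constants are given in [16]. The surplus remains proportional to $k$.

### D. Forest Sparsity

Chen, Li and Huang [1] combined the two structures under the name *forest sparsity*. They showed that a dense matrix with $\mathcal O(Tk+\log(N/k))$ rows has the restricted isometry property on such data. When the channels are measured separately, their bound grows by a factor between $1$ and $T$ that depends on the energy profile. Their decoder is an overlapping group lasso, which they evaluate by experiment.

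This leaves three questions. For $k\ge\log N$ the bound has the same order as decoding every tree on its own, so how large is the gain from sharing? Is unequal energy a real obstacle? Can an efficient decoder obtain the full gain?

We answer all three for Gaussian matrices. The surplus decays *exponentially* in the number of channels, the energy profile plays no role, and a greedy decoder is optimal up to the constant in the exponent. For example, $M=(1+\delta)k$ requires only $\Theta(\ln(1/\delta))$ channels as $\delta\to0$, whatever $N$ is. We know of no earlier result that gives these rates for arbitrary coefficients.

### E. Paper Organization

Section II fixes the model. Section III states the measurement bounds, and Section IV presents the decoder. Section V gives applications and Section VI concludes. The theorems are proved in the appendices.

## II. Background and Related Work

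The indices $1,\dots,N$ form a *hierarchy*, meaning a union of rooted trees with $R$ roots and at most $D$ children per index. A set is *closed* if it contains the parent of each of its elements. We assume $N\ge2k$.

**Definition 1** (after [1]). *The data $X=[x_1;\dots;x_T]$ is forest-sparse if all $x_t\in\mathbb R^N$ vanish outside one closed set $\Omega$ with $|\Omega|=k$.*

Entries inside $\Omega$ are arbitrary and may be zero. The *flat* hierarchy, with $R=N$ and $D=0$, gives joint sparsity. An orthogonal wavelet transform can be absorbed into a Gaussian matrix, so we work directly with coefficients.

A set $E$ disjoint from a closed set $S$ is an *extension* of $S$ if $S\cup E$ is closed. The hierarchy enters our bounds only through
$$n=\min\{N,\;R+3Dk\}.$$
We always have $n\ge k$. For joint sparsity $n=N$. For a *wavelet hierarchy*, by which we mean $R\le k$ and $D\le4$, we have $n\le13k$.

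**Lemma 1.** *If $S$ is closed and $|S|+f\le3k$, then $S$ has at most $\binom nf$ extensions of size $f$.*

*Proof.* Start a queue with the roots and the children of elements of $S$, omitting those in $S$. Process the queue in order. Record a one and append the children if the current index is in $E$, and record a zero otherwise. At most $n$ indices are processed. The record, padded with zeros to length $n$, has $f$ ones and determines $E$. ∎

The data $X$ is fixed, and we observe
$$y_t=A_tx_t+z_t,\qquad t=1,\dots,T. \tag{1}$$
Here $A_t\in\mathbb R^{M\times N}$ has $\mathcal N(0,1)$ entries, $z_t\sim\mathcal N(0,\nu_t^2I)$, and all these variables are independent. The decoder knows upper bounds $\sigma_t\ge\nu_t$, which may be zero. We write $a_{ti}$ for column $i$ of $A_t$, and $A_{t,S}$ for the columns in $S$. For $M>k$, put
$$\Delta=M-k,\qquad h=\min\{\Delta,k\},\qquad s=\frac{M-1}{k},\qquad \psi(u)=u-\ln(1+u).$$

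**Definition 2.** *An estimate $\hat X$ loses channel $t$ at level $K$ if $\|\hat x_t-x_t\|^2>K\sigma_t^2M/\Delta$.*

Least squares on the true support has mean squared error $\nu_t^2k/(\Delta-1)$ when $\Delta\ge2$. So for $2\le\Delta\le k$, Definition 2 asks for the oracle's order of error. For $\Delta>k$ it asks for the usual stability bound $\mathcal O(\sigma_t^2)$. For $\sigma_t=0$ it asks for exact recovery.

We use the following standard facts. Part (a) consists of Chernoff bounds, the last of which is [17, Lemma 2.2]. Part (b) follows from rotation invariance, because $1/[(G^\top G)^{-1}]_{11}$ is the squared distance from one column of $G$ to the span of the others.

**Lemma 2.** *(a) For $0<u<1$ we have $\mathrm P(\chi^2_d\le ud)\le(eu)^{d/2}$, and for $u>1$ we have $\mathrm P(\chi^2_d\ge ud)\le(2/u)^{d/2}$. If $B$ is the squared length of $d$ coordinates of a uniform unit vector in $\mathbb R^p$, then $\mathrm P(B\le ud/p)\le(eu)^{d/2}$ for $0<u<1$.*

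*(b) Let $G\in\mathbb R^{M\times m}$, $g\in\mathbb R^m$ and $v\in\mathbb R^M$ be independent and standard Gaussian, with $m\le M$. Then $\|G^+v\|^2$ and $g^\top(G^\top G)^{-1}g$ are both distributed as a ratio $\chi^2_m/\chi^2_{M-m+1}$ of independent variables.*

## III. Measurement Bounds for Forest Sparsity

A channel may hold coefficients that no other channel sees, so some channels must be allowed to fail. Our main result bounds their number.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are constants $C,c>0$ with the following property. Let $X$ be forest-sparse, let $M>k$, and let $1\le b\le T$ satisfy*
$$b\;\ge\;\frac{(2+\varepsilon)\ln(n/k)}{\psi(s)}+\frac Cs\ln\frac{ek}{h}. \tag{2}$$
*Then, with probability at least $1-e^{-cb\Delta}\ge6/7$, the polynomial-time Algorithm 1 loses fewer than $b$ channels at level $K=C(T/b)^{12/\Delta}$.*

Since $\psi(s)\ge0.3s$, the right side of (2) is $\mathcal O(b_*)$, where
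$$b_*=\frac kM\ln\frac{en}{h}.$$
The level $K$ is bounded by a constant if $\Delta\ge\ln T$, or if $b$ is a fixed fraction of $T$. No energy, dynamic range or minimum amplitude appears in the theorem.

The guarantee extends to data that is only approximately forest-sparse.

**Theorem 2.** *Let $x_1,\dots,x_T$ be arbitrary. Suppose the decoder knows numbers $\eta_t$ such that, for some closed set $\Omega$ of size $k$,*
$$\|x_{t,\Omega^C}\|^2+\nu_t^2\le\eta_t^2\qquad\text{for all }t.$$
*Let $b$ be as in Theorem 1. With probability at least $1-e^{-cb\Delta/4}$, a randomized polynomial-time decoder achieves*
$$\|\hat x_t-x_t\|^2\le C'\Big(\frac Tb\Big)^{1+12/\Delta}\Big(\frac M\Delta\Big)^2\eta_t^2$$
*in more than $T-b$ channels, where $C'$ depends only on $\varepsilon$.*

The order $b_*$ cannot be improved, even with unlimited computation.

**Theorem 3.** *There are absolute constants $c_0,k_0>0$ with the following property. Let the hierarchy be flat, a complete binary tree or a complete quadtree. Let $k\ge k_0$, $N>4k$, $M>k$, $K\ge2$ and $\sigma_t=\nu_t=1$. Suppose the integer $1\le w\le T$ satisfies*
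$$w\le\frac{c_0}{s\ln K}\ln\frac{en}{h}. \tag{3}$$
*Then for every decoder there is a forest-sparse $X$ on which, with probability at least $1/3$, it loses at least $w/4$ channels at level $K$.*

Table I compares the four models of [1] in the setting of Theorem 3. The upper bounds take $b=\max\{1,T/100\}$ in Theorem 1, and the lower bounds take $w=T$ in Theorem 3. The first two rows are the case $T=1$, since those models decode each channel alone.

**Table I.** Measurements per channel that are necessary and sufficient to recover 99% of the channels at a large constant level, with probability $3/4$.

| Sparse model | Measurements per channel | Range |
|---|---|---|
| Standard sparsity | $\Theta(k\ln(N/k))$ | |
| Tree sparsity | $k+\Theta(k)$ | |
| Joint sparsity | $\Theta(k\ln(N/k)/T)$ | $T\le\ln(N/k)$ |
| Joint sparsity | $k+\lceil Ne^{-\Theta(T)}\rceil$ | $T\ge C\ln(N/k)$ |
| Forest sparsity | $k+\lceil ke^{-\Theta(T)}\rceil$ | $T\ge C$ |

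The two structures therefore have different roles. Sharing the support produces the exponential decay, and the tree lowers its starting point from $N$ to $k$.

## IV. Algorithm

Set
$$\gamma=\varepsilon/100,\qquad\theta=(1-12\gamma)s,\qquad\kappa=\gamma^{-5}(T/b)^{4/\Delta}.$$
For a set $S$, let $r_t$ be the residual of $y_t$ after least squares on $A_{t,S}$. The *active* channels are those whose residual is well above the noise:
$$W(S)=\{t:\ \|r_t\|^2>\kappa\sigma_t^2(M-|S|)\}.$$
The *score* of a set $E$ disjoint from $S$ is
$$Z_S(E)=\sum_{i\in E}\Bigg(\frac1{|W(S)|}\sum_{t\in W(S)}\frac{\langle a_{ti},r_t\rangle^2}{\|r_t\|^2}-1-\theta\Bigg).$$

> **Algorithm 1: Forest pursuit**
>
> **Input:** $A_t,y_t,\sigma_t$ for all $t$, and $k,b,\varepsilon$. Set $S=\emptyset$.
>
> **While** $|S|<\min\{M,2k\}$ and $|W(S)|>(1-\gamma)b$:
>
> 1. Among the extensions $E$ of $S$ with $1\le|E|\le k$, find one that maximizes $Z_S(E)/\sqrt{|E|}$. Break ties by a fixed order.
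> 2. Replace $S$ by $S\cup E$.
>
> **Output:** the least-squares estimate on $S$ in every channel.

There are at most $2k$ iterations, whatever the magnitudes in $X$. Dynamic programming over the hierarchy finds the best extension of each size in $\mathcal O(Nk^2)$ operations, as in exact tree projection [18]. The number of arithmetic operations is therefore polynomial.

Normalizing the residuals removes the channel energies. An index outside $\Omega$ then has mean squared correlation $1$, while the missing indices of $\Omega$ average about $1+s\ge2$ or more. This gap stays open even at $M=k+1$. The difficulty is that each false index uses up one measurement, so the whole run may select fewer than $\Delta$ of them. The factor $1/\sqrt{|E|}$ controls this. It admits a small batch only on strong evidence, which prevents errors from building up over many iterations.

The decoder builds on simultaneous pursuit [5], [8] and on the batch selection of [4]. Choosing a block by its ratio of gain to cost comes from [15]. The normalization is analogous to the orthogonalization in rank-aware pursuit [19]. The restricted runs in Appendix A extend the decoupling argument of Tropp and Gilbert [3] to runs that contain false selections.

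## V. Applications

### A. Channels with a Common Support

In the multi-contrast model of [1], coefficients at the same position vanish together. Without noise, no channel is then lost.

**Corollary 1.** *In Theorem 1, let all $\sigma_t=0$. Suppose every index that is non-zero in some channel is non-zero in at least $b$ channels. Then $\hat X=X$ with probability at least $1-e^{-cb\Delta}$.*

*Proof.* On the event of Appendix A, the final set has $|S|<M$ and fewer than $b$ channels are lost. If $S$ missed a non-zero index, at least $b$ channels would be lost. So $S$ contains every support, and least squares is exact almost surely. ∎

Take $b=T$ and a wavelet hierarchy. Then all channels are recovered exactly from $k+\lceil ke^{-c'T}\rceil$ measurements each, for an absolute constant $c'>0$, once $T$ exceeds an absolute constant. In particular, $k+1$ measurements suffice with $\mathcal O(\ln k)$ channels.

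### B. Jointly Sparse Data

Let $N/k\to\infty$, and let $\Delta\ge\delta k$ for a fixed $\delta>0$. The second term of (2) is then of lower order. Hence Corollary 1 applies to data with a common support whenever
$$T\big(s-\ln(1+s)\big)\ge(2+\varepsilon')\ln(N/k)$$
for a fixed $\varepsilon'>0$. At $T=1$ this matches the $\ell_1$ threshold $2k\ln(N/k)$. At the other end, $6.52\ln(N/k)$ channels suffice for $M=(1+\delta)k$, because $2/(1-\ln2)<6.52$.

### C. Multispectral Data

Spectral bands are only compressible, and their brightness may differ greatly. Take a wavelet hierarchy and $M=(1+\delta)k$ with $\delta\le1$. If $T\ge C\ln(e/\delta)$ for a large enough absolute constant $C$, Theorem 2 with $b=T/100$ gives squared error $\mathcal O(\delta^{-2}\eta_t^2)$ in 99% of the bands. The bound for a faint band does not involve the tails of the bright ones.

## VI. Conclusion

For separately measured forest-sparse data, the optimal number of lost channels has order $\frac kM\ln\frac{en}h$, and a greedy decoder attains it. For wavelet trees this means that the surplus is $ke^{-\Theta(T)}$, independently of the energy profile.

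The results concern a fixed signal, independent Gaussian matrices and known bounds on the noise. The constants are large and have not been optimized, and we do not claim that the leading constant in (2) is optimal. Fourier sampling, which the MRI experiments of [1] use, is not covered.

## Appendix A: Proof of Theorem 1

Put $\beta=\gamma^2/25$, $b_0=(1-\gamma)b$ and $\ell=\ln(ek/h)\ge1$. The constant $C$ is taken large in terms of $\gamma$. The definitions give
$$\Delta\le sh\le2\Delta,\qquad \Delta-1+j\ge sj\quad(0\le j\le k). \tag{4}$$

Since $\psi(u)=u^2\int_0^1v(1+uv)^{-1}dv$, the ratio $\psi(u)/u$ increases and $\psi(u)/u^2$ decreases. Thus $0.3s\le\psi(s)\le s$ and $\psi(\theta)\ge(1-24\gamma)\psi(s)$. It follows that $b_0\psi(\theta)\ge(1-\varepsilon/4)\,b\psi(s)$. On the other hand, (2) gives $2\ln(n/k)\le(1-\varepsilon/3)\,b\psi(s)$. Hence
$$bs\ge\ln(n/k)+C\ell,\qquad \tfrac12b_0\psi(\theta)\ge\ln(n/k)+\gamma bs. \tag{5}$$

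Call a closed set $S$ *admissible* if $|S\setminus\Omega|\le\beta h$. For such a set write $J=\Omega\setminus S$, $j=|J|$ and
$$d=M-|S|=\Delta+j-|S\setminus\Omega|\ge(1-\beta)(\Delta+j).$$

We first show that the algorithm behaves well at every admissible set. We then show that it never leaves these sets.

**Lemma 3.** *With probability at least $1-4e^{-\beta b\Delta}$, every admissible $S$ has the following two properties.*

*(i) Least squares on $S$ loses fewer than $\gamma b$ inactive channels at level $2\kappa^3$.*

*(ii) If $|W(S)|>b_0$, then $J\ne\emptyset$ and $Z_S(J)/\sqrt j\ge\gamma s\sqrt{h/2}$.*

*Proof.* Fix an admissible $S$. The vector $v_t=A_{t,J}x_{t,J}+z_t$ is independent of $A_{t,S}$. It has law $\mathcal N(0,\rho_t^2I)$, where $\rho_t^2=\|x_{t,J}\|^2+\nu_t^2$. A channel with $\rho_t=0$ is inactive and is recovered exactly, so we ignore such channels.

For the others, $r_t$ is the projection of $v_t$ away from the range of $A_{t,S}$. So $\|r_t\|^2=\rho_t^2Q_t$ with $Q_t\sim\chi^2_d$. Also,
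$$\|\hat x_t-x_t\|^2\le\rho_t^2+\|A_{t,S}^+v_t\|^2=:\rho_t^2/B_t.$$
By Lemma 2(b), $B_t$ is distributed as the squared length of $d+1$ coordinates of a uniform unit vector in $\mathbb R^{M+1}$.

*Step 1: typical channels.* Call $t$ *typical* if
$$d/\kappa\le Q_t\le\gamma\kappa d\qquad\text{and}\qquad B_t\ge\frac{d+1}{\kappa(M+1)}.$$
By Lemma 2(a), a channel is atypical with probability at most $\pi=3(2/(\gamma\kappa))^{d/2}$. Let $m=\lceil\gamma b\rceil$. Using $d\ge\Delta/2$, $d\ge1$ and $\gamma\le1/100$, we get
$$\frac{eT\pi}m\le\frac{3e}\gamma(2\gamma^4)^{d/2}\Big(\frac Tb\Big)^{1-2d/\Delta}\le e^{-d}.$$
The channels are independent. So at least $\gamma b$ of them are atypical with probability at most
$$(eT\pi/m)^m\le e^{-\gamma bd}\le e^{-5\beta b(\Delta+j)}.$$

A typical inactive channel has $\rho_t^2\le\kappa^2\sigma_t^2$. Its squared error is therefore at most $\kappa^3\sigma_t^2M/d\le2\kappa^3\sigma_t^2M/\Delta$. This gives (i).

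Call $t$ *strong* if $\rho_t^2>\sigma_t^2/\gamma$. Every typical active channel is strong, and a strong channel has $x_{t,J}\ne0$.

*Step 2: correlations in a strong channel.* Gaussian regression gives
$$A_{t,J}=v_tx_{t,J}^\top/\rho_t^2+\tilde A_t,$$
where $\tilde A_t$ is independent of $(v_t,A_{t,S})$ and has independent $\mathcal N(0,I-x_{t,J}x_{t,J}^\top/\rho_t^2)$ rows. Put $Y_t=\|A_{t,J}^\top r_t\|^2/\|r_t\|^2$ and $\tau=\nu_t^2/\rho_t^2\le\gamma$. Since $\langle v_t,r_t\rangle=\|r_t\|^2$, we obtain
$$Y_t=V+\big(\sqrt{(1-\tau)Q_t}+\sqrt\tau\,g\big)^2.$$
Here $V\sim\chi^2_{j-1}$, $g\sim\mathcal N(0,1)$ and $Q_t$ are independent.

Let $\mu=\gamma/(2-4\gamma)$, so that $\gamma/2\le\mu\le1/2$. Integrating over $V$ and $g$ gives
$$\mathrm E[e^{-\mu Y_t}\mid Q_t]\le(1+\gamma)^{-(j-1)/2}\exp\Big(-\frac{\mu(1-\tau)Q_t}{1+2\mu\tau}\Big)\le(1+\gamma)^{-(j-1)/2}e^{-\gamma Q_t/2}.$$
The channel is active exactly when $Q_t$ exceeds a fixed number. Conditioning on this event can only lower the mean of a decreasing function of $Q_t$. Therefore
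$$\mathrm E[e^{-\mu Y_t}\mid t\text{ active}]\le(1+\gamma)^{-(d+j-1)/2}. \tag{6}$$

*Step 3: the score of $J$.* Condition on $W(S)$, which leaves the channels independent. Suppose it has $w>b_0$ elements, of which $w'>w-\gamma b$ are strong. The latter inequality holds whenever fewer than $\gamma b$ channels are atypical. Then $j\ge1$ and $w'\ge(1-2\gamma)\max\{w,b\}$.

By (6) and Markov's inequality, the sum of $Y_t$ over the strong active channels is at least
$$(1-2\gamma)(1-\gamma)\,w'(d+j-1),$$
except with probability
$$\big(e^{\gamma(1-\gamma)}/(1+\gamma)\big)^{w'(d+j-1)/2}\le e^{-\gamma^2w'(d+j-1)/4}\le e^{-5\beta b(\Delta+j)}.$$

Put $q=\Delta-1+j$. Then $q\ge\max\{sj,\Delta\}$ and $(1-\gamma)q\le d-1\le q$. Outside the exceptional event,
$$Z_S(J)\ge(1-5\gamma)(d-1+j)-(1+\theta)j\ge(1-11\gamma)q-(1-12\gamma)sj\ge\gamma q.$$
Since $q\ge\sqrt{sj\Delta}\ge s\sqrt{hj/2}$, property (ii) follows.

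*Step 4: union bound.* The set $S\setminus\Omega$ is an extension of $\Omega$. By Lemma 1, there are at most $\binom kj(en/(\beta h))^{\beta h}$ admissible sets with a given $j$. From (4) we have $s(j+h)\le3(\Delta+j)$. So (5) gives, for large $C$,
$$\ln\binom kj\le(j+h)\ell\le\beta b(\Delta+j),\qquad \beta h\ln\frac{en}{\beta h}\le\beta hbs\le2\beta b\Delta.$$
The total failure probability is therefore at most
$$\sum_{j=0}^k2e^{-2\beta b(\Delta+j)}\le2e^{-\beta b\Delta}\sum_{j\ge0}e^{-\beta bsj}\le4e^{-\beta b\Delta}.\qquad∎$$

**Lemma 4.** *The probability that the event of Lemma 3 holds and Algorithm 1 produces an inadmissible set is at most $3e^{-\gamma\beta b\Delta/4}$.*

*Proof.* Suppose this happens, first in iteration $L\le2k$. For $m\le L$, let $Z_m$ be the score used in iteration $m$, let $E_m$ be the selected extension, and let $F_m=E_m\setminus\Omega$. Put $F_m=\emptyset$ for $L<m\le2k$, and write $f_m=|F_m|$.

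Each $F_m$ is an extension of $\Omega\cup F_1\cup\dots\cup F_{m-1}$, and $\beta h<\sum_mf_m\le2k$. We call any sequence $(F_1,\dots,F_{2k})$ with these properties a *schedule*. Note that $L$ is the last index with $f_L>0$.

*Step 1: false selections have large scores.* Let $G_m=Z_m(E_m)/\sqrt{|E_m|}$. The missing part of $\Omega$ is a competing extension, so Lemma 3(ii) gives $G_m\ge\gamma s\sqrt{h/2}$. The set $E_m\cap\Omega$ is empty or is also a competitor. Its score is thus at most $G_m\sqrt{|E_m|-f_m}$. Subtracting,
$$Z_m(F_m)\ge G_m\big(\sqrt{|E_m|}-\sqrt{|E_m|-f_m}\big)\ge\frac{G_mf_m}{2\sqrt{|E_m|}}.$$

Set $\alpha=\gamma\beta/6$ and $\omega=\alpha\gamma^2h^2/(8k)$. The inequality $u+v\ge u^{2/3}v^{1/3}$ for $u,v\ge0$ gives
$$Z_m(F_m)+\frac{\alpha sh}k|E_m|\ge s\,\omega^{1/3}f_m^{2/3}.$$
Since $\sum_{m\le L}|E_m|\le3k$, we conclude that
$$\sum_{m\le L}Z_m(F_m)\ge s\,\omega^{1/3}\sum_mf_m^{2/3}-3\alpha sh. \tag{7}$$

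*Step 2: one schedule.* Fix a schedule. Define its *restricted run* as Algorithm 1 with iteration $m$ limited to extensions satisfying $E\setminus\Omega=F_m$. It halts if there is none. If the actual run has this schedule, the two runs agree through iteration $L$.

Let $\mathcal F_{m-1}$ be generated by the noise and by the columns indexed by $\Omega\cup F_1\cup\dots\cup F_{m-1}$. In the restricted run, $\mathcal F_{m-1}$ determines whether iteration $m$ is entered. It also determines the residuals and the number $w>b_0$ of active channels in that iteration. The columns indexed by $F_m$ are independent of $\mathcal F_{m-1}$. Conditionally on $\mathcal F_{m-1}$, therefore,
$$Z_m(F_m)\sim\chi^2_{wf_m}/w-(1+\theta)f_m.$$

Take $\lambda=b_0\theta/(2+2\theta)$, which lies in $[b/6,b/2]$. The function $(1-2\lambda/w)^{-w/2}$ decreases in $w$. Evaluating it at $w=b_0$ gives, on the event that iteration $m$ is entered,
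$$\mathrm E\big[e^{\lambda Z_m(F_m)}\mid\mathcal F_{m-1}\big]\le e^{-b_0\psi(\theta)f_m/2}.$$

We multiply these bounds by successive conditioning, and then apply Markov's inequality and (5). The restricted run enters iteration $L$ and satisfies (7) with probability at most
$$e^{3\alpha bsh/2}\prod_m\Big(\frac kn\Big)^{f_m}\exp\Big(-\gamma bsf_m-\frac{bs}6\,\omega^{1/3}f_m^{2/3}\Big). \tag{8}$$

*Step 3: all schedules.* Since $\sum_mf_m>\beta h$, half of the terms $\gamma bsf_m$ combine with the first factor of (8) to give at most $e^{-\gamma\beta bsh/4}$. By Lemma 1, there are at most $(en/f)^f$ choices of size $f$ for each $F_m$, given its predecessors. We may assume $bs\ge36$. The sum of (8) over all schedules is then at most $e^{-\gamma\beta bsh/4}(1+\Sigma)^{2k}$, where
$$\Sigma=\sum_{f\ge1}\Big(\frac{ek}f\Big)^f\exp\big(-\gamma bsf/2-6\omega^{1/3}f^{2/3}\big).$$

From $\ln u\le3u^{1/3}$ we get $6\omega^{1/3}f^{2/3}\ge f\ln(\omega/f)+\ln\omega$. As $\omega\le k$,
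$$\Sigma\le\frac1\omega\sum_{f\ge1}\Big(\frac{ek}\omega e^{-\gamma bs/2}\Big)^f\le\frac1k\sum_{f\ge1}\Big(\frac{ek^2}{\omega^2}e^{-\gamma bs/2}\Big)^f.$$
Now $\ln(k/\omega)\le2\ell+\ln(8/(\alpha\gamma^2))$, while $bs\ge C\ell$. For large $C$ the ratio of the last series is at most $1/3$. Hence $\Sigma\le1/(2k)$ and $(1+\Sigma)^{2k}\le3$. Finally, $sh\ge\Delta$. ∎

Outside the failure events of the two lemmas, the algorithm stops at an admissible set. Such a set has $|S|<\min\{M,2k\}$, so the reason for stopping is that $|W(S)|\le b_0$. By Lemma 3(i), fewer than $b_0+\gamma b=b$ channels are lost at level
$$2\kappa^3=2\gamma^{-15}(T/b)^{12/\Delta}.$$

The failure probability is at most $7e^{-2cb\Delta}$, where $c=\gamma\beta/8$. By (4) and (5), $b\Delta\ge C/2$. So for large $C$ we have $e^{-cb\Delta}\le1/7$, and the failure probability is at most $e^{-cb\Delta}$. ∎

## Appendix B: Proof of Theorem 2

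Let $\Lambda=2MT/(cb\Delta)\ge1$. The decoder adds independent $\mathcal N(0,\Lambda\eta_t^2I)$ noise to $y_t$ and runs Algorithm 1 with $\sigma_t^2=(1+\Lambda)\eta_t^2$. Its input is $A_{t,\Omega}x_{t,\Omega}+\zeta_t$, where the entries of $\zeta_t$ are Gaussian with variance
$$\tau_t^2=\|x_{t,\Omega^C}\|^2+\nu_t^2+\Lambda\eta_t^2\le\sigma_t^2.$$

Let $\mathrm P$ be the joint law of the matrices and the $\zeta_t$. Let $\mathrm P_0$ be the law with the same marginals under which the $\zeta_t$ are independent of the matrices. Under $\mathrm P_0$, Theorem 1 applies to the forest-sparse data obtained by restricting each $x_t$ to $\Omega$. So its failure event $\mathcal E$ has $\mathrm P_0(\mathcal E)\le e^{-cb\Delta}$.

Consider one row in a channel with $x_{t,\Omega^C}\ne0$. The two laws differ only in one Gaussian pair, namely the entry of $\zeta_t$ and the component of the row along $x_{t,\Omega^C}$. This pair has correlation $\varrho=\|x_{t,\Omega^C}\|/\tau_t$ under $\mathrm P$ and correlation zero under $\mathrm P_0$. Its likelihood ratio has second moment $1/(1-\varrho^2)\le1+1/\Lambda$ under $\mathrm P_0$.

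There are $MT$ independent rows. By the Cauchy–Schwarz inequality,
$$\mathrm P(\mathcal E)\le\big(\mathrm P_0(\mathcal E)\,e^{MT/\Lambda}\big)^{1/2}\le e^{-cb\Delta/4}.$$
Outside $\mathcal E$, more than $T-b$ channels satisfy $\|\hat x_t-x_t\|^2\le2K\sigma_t^2M/\Delta+2\eta_t^2$. Substituting $K$ and $\sigma_t$ gives the claim. ∎

## Appendix C: Proof of Theorem 3

We use Fano's method, as in [20]. Large unknown coefficients are placed on most of the support, so that only about $\Delta$ measurements per channel carry information about the rest.

*The prior.* Let $j=\lceil h/100\rceil$. Then $j\le\Delta$, and $j\le k/50$ for $k\ge100$. Let $S$ consist of the first $k-j$ indices in breadth-first order. Let $U$ be the set of indices that extend $S$ by one element. In each of the three hierarchies, $|U|\ge k-j$ and $|U|\ge n/26$.

Choose $j$ disjoint groups in $U$, each of size $p=\lfloor|U|/j\rfloor$. Then $p\ge49$ and $p\ge n/(52h)$, so
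$$\ln p\ge\tfrac13\ln(en/h),\qquad j\ln p\ge\ln(jp)\ge\ln(k/4). \tag{9}$$

Let $H$ contain one uniformly chosen index from each group. Put $\Lambda=1600K$ and $a=\sqrt{\Lambda/j}$. For $t\le w$, let $x_t$ equal $a$ on $H$, an independent $\mathcal N(0,\tau^2I)$ vector on $S$, and zero elsewhere. The other channels are zero. This data is forest-sparse.

Write $G_t=A_{t,S}$. Let $P_t$ project onto the orthogonal complement of its range, which has dimension $d=\Delta+j\le2\Delta$. With $o_t=G_t^+y_t$, we have
$$y_t=G_to_t+P_t(aA_t\mathbf 1_H+z_t),\qquad x_{t,S}=o_t-G_t^+(aA_t\mathbf 1_H+z_t). \tag{10}$$

Given $(A,z,H)$, the vector $o_t$ is Gaussian with covariance $\tau^2I$ and a mean that does not depend on $\tau$. Replacing that mean by zero changes the joint law by $o(1)$ in total variation as $\tau\to\infty$. We may therefore take the $o_t$ independent of $(A,z,H)$, and define $y_t$ and $x_{t,S}$ by (10). It suffices to prove a failure probability of $0.4$ in this modified model.

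*A second explanation of the data.* Let $\mathcal D=(G_t,P_tA_t,P_ty_t)_{t\le w}$. Draw $H'$ from the conditional law of $H$ given $\mathcal D$, using fresh randomness. Define $X'$ like $X$, with $H'$ in place of $H$ in the second formula of (10) and on $U$.

Given $\mathcal D$, the variables $G_t^+A_t$, $G_t^+z_t$, $o_t$ and the data of the other channels are independent of $(H,H')$. So $(A,y,X)$ and $(A,y,X')$ have the same law.

The vectors $P_ty_t$ are the outputs of $wd$ Gaussian channels with unit noise and average input power $\Lambda$. Using (4), (3), (9) and $h\le100j$, we get
$$I(H;H')\le I(H;\mathcal D)\le\frac{wd}2\ln(1+\Lambda)\le12\,wsh\ln K\le3600\,c_0\,j\ln p.$$

Two independent copies of $H$ share at least $j/2$ indices with probability at most $2^jp^{-j/2}\le p^{-j/4}$. Fano's inequality then gives
$$\mathrm P(|H\cap H'|\ge j/2)\le\frac{I(H;H')+\ln2}{(j/4)\ln p}\le0.1,$$
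provided $c_0$ is small and $k_0$ is large.

*The two explanations are far apart.* Put $\rho^2=a^2\|\mathbf 1_H-\mathbf 1_{H'}\|^2$. This is at least $\Lambda$ when $|H\cap H'|<j/2$. Given $(\mathcal D,H,H')$, the vector $x_{t,S}-x'_{t,S}$ has law $\mathcal N(0,\rho^2(G_t^\top G_t)^{-1})$. Hence, by Lemma 2(b),
$$\|x_t-x_t'\|^2=\rho^2(1+\Xi_t),\qquad\Xi_t\sim\chi^2_{k-j}/\chi^2_{d+1}.$$

We have $\mathrm P(\chi^2_{d+1}>80d)\le1/40$, and $\mathrm P(\chi^2_{k-j}<k/2)\le1/40$ for large $k_0$. Thus $\mathrm P(\Xi_t<k/(160d))\le1/20$. By Markov's inequality, with probability at least $0.9$, at least $w/2$ of the first $w$ channels have $\Xi_t\ge k/(160d)$.

With probability at least $0.8$, therefore, at least $w/2$ channels satisfy
$$\|x_t-x'_t\|^2\ge\frac{\Lambda(d+k)}{160d}\ge\frac{5KM}\Delta.$$
In each such channel, any estimate is lost at level $K$ for $X$ or for $X'$. So it loses at least $w/4$ channels for one of the two. By symmetry, this happens for $X$ with probability at least $0.4$.

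For large $\tau$, the probability under the original prior exceeds $1/3$. That prior is independent of the matrices and the noise, so some fixed $X$ has failure probability at least $1/3$. ∎
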